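# Best arm identification in rare events with splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best arm identification when each arm is a multi-step simulator whose reward is rarely non-zero, and the agent may restart a simulation from an intermediate state. Splitting and particle methods use this freedom to reduce variance. We ask how many simulator steps any such method needs to select the best arm with confidence $1-\delta$, when only a bound on the rewards is known.

The answer is given by a Bellman equation in which an adversary may change every transition law by $\kappa$ in Kullback-Leibler divergence. The logarithm of its solution equals the largest value of $\mathbb E\log Z-\kappa\,\mathbb E[\text{steps}]$ over all non-negative estimators $Z$ that are never biased upward. The maximum is attained by a single particle that only retries its last step. This gives the exact asymptotic complexity for two arms, and the complexity within a factor of two for any number of arms, on arbitrary state spaces. For events that build up gradually, the factor tends to one as rarity increases, and the complexity has a closed form that is linear in the inverse gaps.

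## 1 Introduction

Competing system designs are often compared through an event that almost never happens, such as a buffer overflow or a purchase at the end of a long sales funnel. Bhattacharjee, Vijayan and Juneja (2023) modelled this as a best arm identification (BAI) problem. In their model, arm $i$ pays a reward of order $\gamma^{-\alpha_i}$ with probability of order $\gamma^{\alpha_i}$, for a small $\gamma$. Their Poisson approximation makes the optimal allocation cheaper to compute. The number of simulation runs remains of order $\gamma^{-\max_i\alpha_i}\log(1/\delta)$.

That bound treats a run as indivisible. In rare event simulation, a run that comes close to the event is usually saved and continued several times. Such *splitting* can reduce the cost of estimating a probability of order $\gamma$ to a power of $\log(1/\gamma)$. Two questions follow. How much of the cost of selection can splitting remove, if the guarantee must hold for every simulator? And which splitting scheme removes the most? This paper addresses both.

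**Related literature:** For indivisible pulls, the optimal sample complexity as $\delta\to0$ is given by a max-min problem (Garivier and Kaufmann, 2016). Its nonparametric version uses the functional $\mathcal K_{inf}$ and its dual form (Honda and Takemura, 2010; Agrawal et al., 2020). Recent work on optimal rates in general models (Degenne and Serré, 2026) and on Poisson limits of bandits (Ba et al., 2026) also concerns ordinary pulls. For finite Markov models with a generative oracle, Al Marjani and Proutiere (2021) and Ariu et al. (2025) derive lower bounds that are non-convex programs over transition kernels.

Splitting is usually analysed through variances and their decay rates (Glasserman et al., 1999; Dean and Dupuis, 2009). The term *subsolution* used below is borrowed from the latter paper. The criterion $\mathbb E\log Z$ is the growth rate in testing by betting (Waudby-Smith and Ramdas, 2024). It is also the variational bound attached to a particle filter (Maddison et al., 2017).

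Several of our ingredients are known. Bellman equations with KL balls appear in robust control (Nilim and El Ghaoui, 2005) and in optimistic learning (Filippi et al., 2010). Van Parys et al. (2021) showed that the one-step KL ball is statistically optimal. Our acceptance rule has the form of Barker's (1965), which also appears in variational rejection sampling (Grover et al., 2018). The obstruction caused by an unseen large reward is familiar from Glynn and Juneja (2015). To our knowledge, the weighted sampler below, its optimality, and the resulting complexity formulas are new.

**Contributions:** We attach to each arm a lower value $V^L(\kappa)$ and an upper value $V^U(\kappa)$, both computed by dynamic programming.

1. We prove that $\log V^L(\kappa)=\max\{\mathbb E\log Z-\kappa\,\mathbb E[\text{steps}]\}$. The maximum ranges over a class that contains every non-negative unbiased splitting or particle estimator. A sampler with one particle attains it (Theorem 1).
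2. For two arms, the optimal number of steps is $(1+o(1))\log(1/\delta)/\kappa^*$, where $V_1^L(\kappa^*)=V_2^U(\kappa^*)$. For more arms, our upper and lower bounds differ by at most a factor of two. One algorithm achieves these bounds without knowing the dynamics (Theorems 2 and 4).
3. For gradual rare events, the bounds meet for any number of arms as $\gamma\to0$. The best arm's share of the cost vanishes, and each other arm costs the inverse of its gap instead of its inverse square. No scheme removes the factor $\gamma^{-\alpha_i}$ for those arms (Theorem 3).

Section 2 sets up the model. Section 3 treats the lower bound and its rare event limit. Section 4 gives the algorithm, Section 5 works out an example, and Section 6 concludes. All proofs are in the appendices.

## 2 Modelling Framework

A *simulator* consists of a standard Borel space $\mathcal S$, a starting state $o$, a bound $B>0$, and a Markov kernel $P$ from $\mathcal S$ to the disjoint union $\mathcal S\sqcup[0,B]$. A *call* at $s\in\mathcal S$ returns a fresh draw from $P(s,\cdot)$.

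A *run* follows the chain until it lands in $[0,B]$. The landing point is the reward $X$, and $N$ denotes the number of steps. We assume only that $N<\infty$ almost surely from every state. Put $v(s)=\mathbb E_sX$ and $\mu=\mu(P)=v(o)$. The *reflected* simulator has the same dynamics and pays $B-X$.

We write $P\phi(s)=\int\phi(s')P(s,ds')$. Functions denoted by $h$ or $v$ are extended to $[0,B]$ by $h(r)=v(r)=r$.

A bandit instance consists of $K$ simulators $P_1,\dots,P_K$ with means $\mu_i$. The agent knows each $(\mathcal S_i,o_i,B_i)$ and nothing about $P_i$. At each step it selects an arm and **any** state of that arm, possibly at random, and makes one call. After $\tau_\delta$ calls it stops and declares an arm. This covers all branching, killing and resampling schemes.

An algorithm is *$\delta$-correct* if, on every instance, it declares an arm whose mean is not the largest with probability at most $\delta$. Statements about cost assume
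$$\min_iB_i>\mu_1>\mu_2\ge\dots\ge\mu_K .$$
If $N=1$ for every arm, this is the usual BAI problem with bounded rewards.

### 2.1 The Rare Event Setting

Following Bhattacharjee et al. (2023), we consider instances indexed by $\gamma$, with fixed means and bounds $B_i=b_i\gamma^{-\alpha_i}$, where $\alpha_i>0$. Let $\ell_i$ be the expected length of a run of arm $i$ from $o_i$. It may depend on $\gamma$.

**Definition 1.** For $M,H\ge1$, a simulator is *$(M,H)$-gradual* if, for all $s\in\mathcal S$,
$$P(v^2)(s)\le Mv(s)^2,\qquad \mathbb E_sN\le H,\qquad \mathbb E_s[XN]\le Hv(s).$$

The first condition limits how much one step can multiply the expected reward. The other two bound the lengths of typical runs and of successful runs.

For example, let a queue start at 1, move up with probability $q<1/2$, and move down otherwise. It pays $B$ if it reaches $n$ before 0. Then $v(s)\propto((1-q)/q)^s-1$, so $v(s+1)/v(s)$ lies between $(1-q)/q$ and $1/q$. Conditioned on success, the queue moves up with probability at least $1-q$. We may therefore take $M=1/q$ and $H=n/(1-2q)$, which is logarithmic in the rarity.

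Gradualness is used only to evaluate our formulas. The agent may not assume it.

### 2.2 The Nested Version of $\mathcal K_{inf}$

For $\kappa>0$ and measurable $h:\mathcal S\to[0,B]$, define
$$\Gamma_\kappa h(s)=\max_{a\ge0}\Big\{e^{-\kappa}\exp\Big(\int\log(a+h(s'))\,P(s,ds')\Big)-a\Big\}.\tag{1}$$
This is the dual form of the smallest mean of $h$ under a law $Q$ with $KL(P(s,\cdot),Q)\le\kappa$.

Start from the function that vanishes on $\mathcal S$ and apply $\Gamma_\kappa$ repeatedly. The iterates increase to a function $h_\kappa$. Let $\bar h_\kappa$ be the same function for the reflected simulator, and put
$$V^L(\kappa)=h_\kappa(o),\qquad V^U(\kappa)=B-\bar h_\kappa(o),\qquad V^L(0)=V^U(0)=\mu .$$

By Theorem 1 below, $V^L$ is a continuous decreasing bijection from $[0,\infty)$ to $(0,\mu]$ when $\mu>0$. Likewise, $V^U$ is a continuous increasing bijection onto $[\mu,B)$ when $\mu<B$. We denote their inverses by $\mathcal K^L(x)$ and $\mathcal K^U(x)$. When $N=1$, these are the usual $\mathcal K^L_{inf}$ and $\mathcal K^U_{inf}$.

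## 3 Lower Bound Problem

An *estimator* is a sequential procedure that makes $\tau$ calls to one simulator and returns a number $Z\ge0$. We set $Z=0$ if it never stops. It is *conservative* if $\mathbb E_QZ\le\mu(Q)$ for every simulator $Q$ on $(\mathcal S,o,B)$.

The following estimator is the main construction of the paper. Its inputs are measurable functions $h:\mathcal S\to[0,B]$, with $h(o)>0$, and $f:\mathcal S\to(0,1]$. Where $h(s)>0$, let
$$R(s,s')=1-f(s)+f(s)\frac{h(s')}{h(s)} .$$

> **Algorithm 1: Retry sampler $(h,f)$**
>
> Set $s\leftarrow o$ and $W\leftarrow h(o)$. While $s\in\mathcal S$ and $W>0$:
>
> 1. Make a call at $s$, obtaining $s'$.
> 2. Set $W\leftarrow W\,R(s,s')$.
> 3. With probability $\dfrac{f(s)h(s')}{h(s)R(s,s')}$, set $s\leftarrow s'$. Otherwise discard $s'$. (Here $0/0=0$.)
>
> Return $Z=W$.

Every draw changes the weight, including the discarded ones. We call $(h,f)$ a *$\kappa$-subsolution* if
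$$\int\log R(s,s')\,P(s,ds')\ge\kappa\qquad\text{whenever } h(s)>0 .\tag{2}$$
Let $D(P,Q)=\sup_sKL(P(s,\cdot),Q(s,\cdot))$.

**Theorem 1.** *Let $\mu(P)>0$ and $\kappa>0$. Then*
$$\max_Z\big\{\mathbb E_P\log Z-\kappa\,\mathbb E_P\tau\big\}\;=\;\log V^L(\kappa)\;=\;\inf_{Q:\,D(P,Q)\le\kappa}\log\mu(Q),\tag{3}$$
*where the maximum is over conservative estimators with $\mathbb E_P\tau<\infty$. It is attained by a retry sampler that is a $\kappa$-subsolution with $h=h_\kappa$.*

*Moreover, every retry sampler is conservative, and every $\kappa$-subsolution has $h(o)\le V^L(\kappa)$. The function $\log V^L$ is convex, continuous and strictly decreasing on $[0,\infty)$, and it tends to $-\infty$.*

We call the maximizer the *$\kappa$-optimal sampler*. No conservative estimator with the same expected cost has a larger $\mathbb E\log Z$. In particular, nothing is gained by keeping many particles, or by making calls at states that were never visited.

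The sampler has a betting interpretation. A gambler holds wealth $W$ in claims on the outcome of state $s$, valued at $h(s)$ each. A fraction $f(s)$ of the claims is moved to $s'$ and revalued. A fair lottery then puts all the wealth on $s$ or on $s'$. The lottery preserves the expected number of claims of each kind, so it is fair whatever their true values are. It also leaves $W$ unchanged, so it costs no growth. Splitting thus earns its full benefit while the population stays at one particle.

### 3.1 Solving the lower bound problem

For a function $G:(0,\mu_1]\to[0,\infty)$, define
$$T[G]=\inf\Big\{\sum_it_i:\ t\ge0,\ \ t_1G(x)+t_i\mathcal K_i^U(x)\ge1\ \text{ for all } i\ne1,\ x\in(\mu_i,\mu_1]\Big\},\tag{4}$$
and let $T^*=T[\mathcal K_1^L]$. This is the reciprocal of the usual max-min value, with the nested functionals in place of $\mathcal K_{inf}$.

**Theorem 2.** *For $\delta<1/2$, every $\delta$-correct algorithm satisfies*
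$$\mathbb E[\tau_\delta]\ge T^*\log\frac1{2.4\delta}.$$
*If $K=2$, then $T^*=1/\kappa^*$, where $\kappa^*$ is the unique solution of $V_1^L(\kappa)=V_2^U(\kappa)$.*

In the rare event setting, the problem can be solved for every $K$.

**Theorem 3.** *In the setting of Section 2.1, suppose that every arm is $(M_\gamma,H_\gamma)$-gradual with $M_\gamma H_\gamma^2=\gamma^{-o(1)}$. Let $\gamma\to0$.*

*(a) For the selection of the largest mean,*
$$T^*\sim\sum_{i\ne1}\frac{\ell_i\,b_i\,\gamma^{-\alpha_i}}{\mu_1-\mu_i}.$$

*(b) Suppose instead that the arms have a common bound $b\gamma^{-\alpha}$ and means $0<\mu_1<\mu_2\le\dots\le\mu_K$, and that the smallest mean is sought. Then, for the reflected instance,*
$$T^*\sim\frac{\ell_1\,b\,\gamma^{-\alpha}}{\mu_2-\mu_1}.$$

Theorem 4 shows that both expressions are attained.

### 3.2 Discussion on Theorem 3

Certifying that an event is *at least* as likely as claimed is cheap. To relative accuracy $\varepsilon$, it takes at most $8MH^2/\varepsilon^2$ calls per unit of $\log(1/\delta)$, by Lemma 5. This is why the best arm does not contribute in (a), however rare it is. The five regimes found by Bhattacharjee et al. (2023) are replaced by one formula.

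Certifying that an event is *at most* as likely as claimed stays expensive. Any step might hide a small probability of jumping straight to the top reward. Only a large number of calls can exclude this.

Splitting still helps on that side, because it removes the cost due to variance. With rewards in $\{0,B_i\}$, independent runs of arm $i$ need asymptotically at least
$$\frac{\ell_iB_i}{\mu_1-\mu_i-\mu_i\log(\mu_1/\mu_i)}$$
calls per unit of $\log(1/\delta)$. For a small gap this is about $2\mu_1\ell_iB_i/(\mu_1-\mu_i)^2$, compared with $\ell_iB_i/(\mu_1-\mu_i)$ in (a).

Part (b) describes the search for the most reliable design. To leading order, its cost does not depend on the number of competitors.

## 4 Retry and Stop Algorithm

A *basic plan* specifies the following:

- a leader $k$, a retry sampler for arm $k$, and a number $w>0$;
- for each $j\ne k$, a level $x_j\in(0,B_j)$, a bet $\lambda_j\in[0,1/x_j]$, and a retry sampler for the reflected arm $j$.

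Put $w_j=w\lambda_j(B_j-x_j)$. We require $w+\sum_jw_j\le1$. One execution returns numbers $E_j\ge0$, $j\ne k$, by doing one of three things:

- With probability $w$, run the leader's sampler to get $Z$, and set $E_j=1+\lambda_j(Z-x_j)$ for all $j$.
- With probability $w_j$, run the sampler of arm $j$ to get $\bar Z$. Set $E_j=\bar Z/(B_j-x_j)$, and set the other outputs to 1.
- Otherwise, set all outputs to 1.

A *plan* is a finite mixture of basic plans with the same leader. Its *truncation at $n\ge2$* is interrupted after $n$ calls and returns
$$\tfrac1n+\big(1-\tfrac1n\big)\min(E_j,n)\,\mathbf 1\{\text{finished within } n\text{ calls}\}.$$

Fix a countable algebra generating the Borel sets of each $\mathcal S_i$. Consider the truncated plans whose numerical parameters are rational, and whose functions $h,f$ are rational-valued simple functions on these algebras. There are countably many, and we list them in any order.

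> **Algorithm 2: Retry and Stop (RS)**
>
> For $r=1,2,\dots$, put $L_r=\log(2^r/\delta)$ and $m=\lfloor L_r^{1/10}\rfloor+3$.
>
> 1. Among the first $m$ listed plans, execute each one truncated at some $n\le m$ a total of $m^7$ times. Let $\hat c$ be its average number of calls. Let $\hat g$ be the minimum over $j$ of its average $\log E_j$.
> 2. Among those with $\hat g\ge1/m$, choose a plan minimizing $\hat c/\hat g$. If there is none, go to the next round.
> 3. Execute it $\lceil L_r/(\hat g-2m^{-2})\rceil$ more times. If, for every $j$, the new values of $\log E_j$ sum to at least $L_r$, stop and declare its leader.

Separating the choice of a design from its verification goes back to Kiefer and Sacks (1963). Selection from a growing list of candidates also appears in Degenne and Serré (2026).

### 4.1 $\delta$-correctness and sample complexity of RS

Let $\sigma$ be a retry sampler for arm 1, with output $Z$ and finite expected number of calls $c_\sigma$. Define
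$$G_\sigma(x)=\frac1{c_\sigma}\max_{0\le\lambda\le1/x}\mathbb E\log(1+\lambda(Z-x)),\qquad T^\sharp=\inf_\sigma T[G_\sigma].$$

**Theorem 4.** *RS is $\delta$-correct, and*
$$\limsup_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\le T^\sharp\le2T^* .$$
*If $K=2$, or if the runs of the best arm have a single step, then $T^\sharp=T^*$. In both parts of Theorem 3, $T^\sharp/T^*\to1$ as $\gamma\to0$.*

The suboptimal arms enter $T^\sharp$ exactly as they enter the lower bound. The only possible loss is that one sampler for the best arm must serve several comparisons.

### 4.2 Benefit of a Known Importance Function

The search in RS shows that no prior knowledge is needed for optimality. It is not meant to be practical, and the speed of convergence in $\delta$ depends on the instance. A simulation analyst usually has a guess for $h$. A wrong guess cannot harm validity, and a good one gives a bound at every $\delta$.

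Consider three tests, built from retry samplers $(h,f)$ and, for the reflected arm, $(\bar h,\bar f)$.

| Claim | Output $E$ | Relative gap $\eta$ |
|---|---|---|
| $\mu>x$ | $Z/x$ | $(\mu-x)/x$ |
| $\mu<x$ | $\bar Z/(B-x)$ | $(x-\mu)/(B-x)$ |
| $\mu_1>\mu_2$ | $Z_1/x$ with probability $x/B_2$, otherwise $\bar Z_2/(B_2-x)$ | $(\mu_1-\mu_2)/B_2$ |

Repeat the test independently, and stop when the product of the outputs reaches $1/\delta$.

**Proposition 1.** *If the claim is false, the probability of ever stopping is at most $\delta$, for any choice of samplers. Suppose the samplers used are $\kappa$-subsolutions with $h(o)\ge x$ and $\bar h(o)\ge B-x$. Then the total number of calls satisfies*
$$\mathbb E\tau\le\frac{A+\log(2A+2)}{\kappa},\qquad A=\log\frac1\delta+\log\Big(2+\frac{2\eta}\kappa\Big).$$

The optimal samplers give $\kappa=\mathcal K^L(x)$, $\mathcal K^U(x)$ and $\kappa^*$ respectively. These rates cannot be improved (Appendix C). The bound has no term in the size of the state space or in the horizon.

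## 5 Numerical Illustration

Consider a funnel with $n$ stages. Each stage is passed with probability $q$, a failure ends the run with reward 0, and passing all stages pays $B=1$. Write $\mathrm{kl}$ for the Bernoulli divergence.

The recursion (1) gives $V^L(\kappa)=y^n$, where $y<q$ solves $\mathrm{kl}(q,y)=\kappa$. Hence $\mathcal K^L(x)=\mathrm{kl}(q,x^{1/n})$. The optimal sampler multiplies its weight by $q/y$ after a pass and by $(1-q)/(1-y)$ after a failure. It advances after a pass with probability $(q-y)/(q(1-y))$.

The table takes $q=1/2$ and $n=30$, so $\mu\approx10^{-9}$ and the mean run length is $\ell\approx2$. It lists the calls per unit of $\log(1/\delta)$ needed to separate $\mu$ from $x$. The entries are evaluated from formulas and are not simulation results. The last two optimal entries use the first-order value $\ell/(x-\mu)$.

| $x/\mu$ | Independent runs, $\ell/\mathrm{kl}(\mu,x)$ | Optimal |
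|---|---|---|
| 0.5 | $1.1\times10^{10}$ | $3.8\times10^3$ |
| 0.9 | $4.0\times10^{11}$ | $1.6\times10^5$ |
| 1.1 | $4.6\times10^{11}$ | $2.1\times10^{10}$ |
| 2 | $7.0\times10^{9}$ | $2.1\times10^{9}$ |

## 6 Conclusion

When simulations can be restarted, the role of $\mathcal K_{inf}$ is taken by the inverse of a robust value function, and a single retrying particle attains it. This determines the cost of comparing two simulators, and the cost of selecting among any number of gradual rare event simulators as $\gamma\to0$. For $K\ge3$ at fixed rarity, we have determined the constant only within a factor of two. Its exact value remains open.

## References

- Agrawal, S., Juneja, S., and Glynn, P. (2020). Optimal δ-correct best-arm selection for heavy-tailed distributions. *ALT*.
- Al Marjani, A. and Proutiere, A. (2021). Adaptive sampling for best policy identification in Markov decision processes. *ICML*.
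- Ariu, K., Wang, P.-A., Proutiere, A., and Abe, K. (2025). Policy testing in Markov decision processes. Preprint.
- Ba, W., Fan, L., Glynn, P. W., and Harrison, J. M. (2026). Poisson limits of Bernoulli bandits. arXiv:2612.47167.
- Barker, A. A. (1965). Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Australian Journal of Physics*, 18.
- Bhattacharjee, A., Vijayan, S., and Juneja, S. (2023). Best arm identification in rare events. arXiv:2303.07627.
- Dean, T. and Dupuis, P. (2009). Splitting for rare event simulation: a large deviation approach to design and analysis. *Stochastic Processes and their Applications*, 119.
- Degenne, R. and Serré, G. (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
- Filippi, S., Cappé, O., and Garivier, A. (2010). Optimism in reinforcement learning and Kullback-Leibler divergence. *Allerton Conference*.
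- Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Glasserman, P., Heidelberger, P., Shahabuddin, P., and Zajic, T. (1999). Multilevel splitting for estimating rare event probabilities. *Operations Research*, 47.
- Glynn, P. and Juneja, S. (2015). Selecting the best system and multi-armed bandits. arXiv:1507.04564.
- Grover, A., Gummadi, R., Lázaro-Gredilla, M., Schuurmans, D., and Ermon, S. (2018). Variational rejection sampling. *AISTATS*.
- Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17.
- Kiefer, J. and Sacks, J. (1963). Asymptotically optimum sequential inference and design. *Annals of Mathematical Statistics*, 34.
- Maddison, C. J., et al. (2017). Filtering variational objectives. *NeurIPS*.
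- Nilim, A. and El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53.
- Van Parys, B., Mohajerin Esfahani, P., and Kuhn, D. (2021). From data to decisions: distributionally robust optimization is optimal. *Management Science*, 67.
- Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *JRSS B*, 86.

## Appendix A. The nested $\mathcal K_{inf}$ problem

The first lemma is the duality of Honda and Takemura (2010), in the form we need.

**Lemma 1.** *Let $y=\Gamma_\kappa h(s)$. Then $0\le y\le e^{-\kappa}Ph(s)$, and $y>0$ if and only if $Ph(s)>0$. In that case there are $f\in(0,1]$ and a probability law $Q_s$ such that*
$$\int\log\Big(1-f+f\frac{h(s')}y\Big)P(s,ds')=\kappa,\qquad KL(P(s,\cdot),Q_s)\le\kappa,\qquad\int h\,dQ_s=y .$$
*All of these can be chosen measurably in $s$.*

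*Proof.* Let $Y=h(S')$ with $S'\sim P(s,\cdot)$, and let $F(a)$ be the expression in braces in (1). It is continuous and concave on $[0,\infty)$, and $F(0)\ge0$. Jensen's inequality gives $F(a)\le e^{-\kappa}(a+\mathbb EY)-a$. So the maximum is attained and is at most $e^{-\kappa}\mathbb EY$. If $\mathbb EY>0$, then $\mathbb E\log(1+Y/a)\to\infty$ as $a\downarrow0$, so $F(a)>0$ for small $a$.

Suppose $y>0$. Let $a$ be the smallest maximizer, which is measurable in $s$. Put $f=y/(a+y)$ and
$$R=1-f+fY/y=\frac{a+Y}{a+y}.$$
The identity $F(a)=y$ says that $\mathbb E\log R=\kappa$. The first-order condition reads $\mathbb E[1/R]\le1$, with equality if $a>0$. At $a=0$, it follows by letting $a'\downarrow0$ in $F'(a')\le0$.

Let $Q_s$ be the measure with density $1/R$ with respect to $P(s,\cdot)$, plus an atom of mass $1-\mathbb E[1/R]$ at the reward 0. Then $KL(P(s,\cdot),Q_s)\le\mathbb E\log R=\kappa$. Finally,
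$$\int h\,dQ_s=\mathbb E[Y/R]=a+y-a\,\mathbb E[1/R]=y .\qquad\square$$

**Lemma 2.** *We have $h_\kappa=\Gamma_\kappa h_\kappa$ and $h_\kappa(s)\le\mathbb E_s[e^{-\kappa N}X]$. If $\mu>0$, then $h_\kappa(o)>0$. As $\kappa\downarrow0$, $h_\kappa(o)\uparrow\mu$.*

*Proof.* The operator $\Gamma_\kappa$ is monotone, and the maximum in (1) equals the supremum over $a>0$. For fixed $a>0$, the integral converges along the increasing iterates. Exchanging the two suprema gives the fixed point equation.

By Lemma 1 and induction, the $n$-th iterate is at most $\mathbb E_s[e^{-\kappa N}X;\,N\le n]$, and it is positive whenever this bound is. This proves the next two claims.

As $\kappa\downarrow0$, $h_\kappa$ increases to some $h\le v$. For each $a>0$, the fixed point equation gives $h\ge\exp(P\log(a+h))-a$. Letting $a\to\infty$ gives $h\ge Ph$. So $h$ is a bounded supermartingale along a run, and $h\ge v$. $\square$

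## Appendix B. Proof of Theorem 1

**Lemma 3.** *For every retry sampler and every simulator $Q$,*
$$\mathbb E_QZ=\mathbb E_Q\big[X\,\mathbf 1\{h>0\text{ along the run}\}\big]\le\mu(Q).$$

*Proof.* Weight each trajectory of the sampler by the product of its factors $R$. At a state $s$, a draw is discarded with probability $(1-f(s))/R$. So a discard has total weighted mass $1-f(s)$. A move to $ds'$ has weighted mass $f(s)\frac{h(s')}{h(s)}Q(s,ds')$.

Summing the geometric series over the number of discards, the next move from $s$ has weighted mass
$$\frac{h(s')}{h(s)}\,Q(s,ds').$$
Along a path $o=s_0,s_1,\dots,s_N=X$ on which $h>0$, these ratios multiply to $X/h(o)$. Other paths have mass zero. The initial weight is $h(o)$, and the claim follows by Tonelli's theorem. $\square$

**Lemma 4.** *If $(h,f)$ is a $\kappa$-subsolution for $P$, then $\mathbb E_P\tau<\infty$ and*
$$\mathbb E_P\log Z\ge\log h(o)+\kappa\,\mathbb E_P\tau .$$

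*Proof.* Jensen's inequality and (2) give $Ph\ge h$. Since $h$ is bounded and runs end almost surely, $h\le v$. Also, (2) forces $R>0$ almost surely.

Let $S_t$ and $W_t$ be the state and weight after $t$ calls, both frozen at time $\tau$. Put $Y_t=W_tv(S_t)/h(S_t)$. On $\{t<\tau\}$, with $s=S_t$,
$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le W_t\Big((1-f(s))\frac{v(s)}{h(s)}+f(s)\frac{Pv(s)}{h(s)}\Big)=Y_t .$$
Since $W_t\le Y_t$ and $Y_0=\mu$, we get $\mathbb EW_t\le\mu$ for all $t$.

We claim that $\log W_t$ is integrable. Suppose this holds for $t$. The positive part of the next increment is at most $\log^+W_{t+1}+|\log W_t|$, which is integrable. The increment has non-negative conditional mean, so its negative part is integrable too. This proves the claim by induction.

Now (2) and Jensen's inequality give
$$\log h(o)+\kappa\,\mathbb E[t\wedge\tau]\le\mathbb E\log W_t\le\log\mu .$$
Hence $\mathbb E\tau<\infty$, and $W_t\to Z$ almost surely. The variables $\log^+W_t$ are uniformly integrable because $\mathbb EW_t\le\mu$. Fatou's lemma applied to the negative parts then gives $\mathbb E\log Z\ge\limsup_t\mathbb E\log W_t$. $\square$

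**Step 1: attainment.** Apply Lemma 1 to $h=h_\kappa$, and put $f=1$ where $h_\kappa=0$. By the fixed point equation, $(h_\kappa,f)$ is a $\kappa$-subsolution. By Lemmas 3 and 4, its sampler is conservative and achieves at least $\log V^L(\kappa)$.

**Step 2: no estimator does better.** Take a conservative estimator with $\mathbb E_P\tau<\infty$, and any simulator $Q$. By the chain rule, the KL divergence between the laws of its transcript under $P$ and $Q$ is at most $D(P,Q)\,\mathbb E_P\tau$. The Donsker-Varadhan inequality gives
$$\mathbb E_P\log Z-D(P,Q)\,\mathbb E_P\tau\le\log\mathbb E_QZ\le\log\mu(Q).\tag{5}$$

Where $h_\kappa(s)>0$, let $Q_s$ be the law from Lemma 1. Elsewhere let $Q_s=P(s,\cdot)$. In both cases $\int h_\kappa\,dQ_s=h_\kappa(s)$. For $\varepsilon>0$, let $Q^\varepsilon(s,\cdot)$ follow $Q_s$ with probability $e^{-\varepsilon}$, and otherwise end the run with reward 0.

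Runs of $Q^\varepsilon$ end almost surely, and $Q^\varepsilon h_\kappa\le h_\kappa$. Therefore
$$D(P,Q^\varepsilon)\le\kappa+\varepsilon,\qquad\mu(Q^\varepsilon)\le V^L(\kappa).\tag{6}$$
Insert $Q^\varepsilon$ in (5) and let $\varepsilon\to0$. This proves the first equality in (3). With Lemma 4, it also gives $h(o)\le V^L(\kappa)$ for every $\kappa$-subsolution.

**Step 3: the remaining claims.** On $(0,\infty)$, $\log V^L$ is a finite supremum of non-increasing affine functions. So it is convex, continuous and non-increasing. By Lemma 2, it is continuous at 0 and at most $\log\mu-\kappa$. A convex function that tends to $-\infty$ is strictly decreasing.

Applying (5) to the $\kappa$-optimal sampler shows that $\mu(Q)\ge V^L(\kappa)$ whenever $D(P,Q)\le\kappa$. Conversely, (6) with $\kappa-\varepsilon$ in place of $\kappa$ gives such a $Q$ with $\mu(Q)\le V^L(\kappa-\varepsilon)$. Continuity gives the second equality in (3). $\square$

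## Appendix C. Proof of Theorem 2

We may assume $\mathbb E\tau_\delta<\infty$. Let $n_i$ be the expected number of calls to arm $i$. Fix $i\ne1$, $x\in(\mu_i,\mu_1]$ and $\varepsilon>0$. By Theorem 1, applied to arm 1 and to the reflected arm $i$, there are simulators $Q_1,Q_i$ with $\mu(Q_1)<x<\mu(Q_i)$ and
$$D(P_1,Q_1)\le\mathcal K_1^L(x)+\varepsilon,\qquad D(P_i,Q_i)\le\mathcal K_i^U(x)+\varepsilon .$$

Arm 1 is declared with probability at least $1-\delta$ on the original instance. It is declared with probability at most $\delta$ once $P_1,P_i$ are replaced by $Q_1,Q_i$. Apply the chain rule and the data processing inequality, as in Kaufmann et al. (2016), and let $\varepsilon\to0$:
$$n_1\mathcal K_1^L(x)+n_i\mathcal K_i^U(x)\ge\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}.$$
By (4), this is the stated bound. The same argument with one arm shows that the threshold rates in Section 4.2 are optimal.

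Now let $K=2$. By Theorem 1, $\kappa^*$ exists and is unique, and $x^*=V_1^L(\kappa^*)$ lies in $(\mu_2,\mu_1)$. The constraint in (4) at $x^*$ gives $T^*\ge1/\kappa^*$.

Let $\sigma$ be the $\kappa^*$-optimal sampler for arm 1, with expected cost $c_1$. Let $c_2$ be the expected cost of the $\kappa^*$-optimal sampler for the reflected arm 2. For $x\in(\mu_2,\mu_1]$,
$$c_1G_\sigma(x)\ge c_1\kappa^*+\log\frac{x^*}x,\qquad c_2\mathcal K_2^U(x)\ge c_2\kappa^*+\log\frac{B_2-x^*}{B_2-x}.$$
The first inequality takes $\lambda=1/x$. The second applies (3), at radius $\mathcal K_2^U(x)$, to the second sampler.

Multiply these by $x^*$ and $B_2-x^*$ and add. The logarithmic terms sum to $B_2\,\mathrm{kl}(x^*/B_2,x/B_2)\ge0$. So the vector $t$ proportional to $(x^*c_1,(B_2-x^*)c_2)$, with sum $1/\kappa^*$, is feasible for $G_\sigma$. Thus
$$T[G_\sigma]\le1/\kappa^* .\tag{7}$$
By (3), and by continuity at $x=\mu_1$, the first inequality also holds with $\mathcal K_1^L$ in place of $G_\sigma$. The same vector therefore gives $T^*\le1/\kappa^*$. $\square$

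## Appendix D. Proof of Theorem 3

**Lemma 5.** *Consider an $(M,H)$-gradual simulator with $\ell=\mathbb E_oN$, and let $0<\varepsilon\le1/2$.*

*(a) If $\kappa\le\varepsilon^2/(8MH^2)$, then $V^L(\kappa)\ge(1-\varepsilon)\mu$.*

*(b) If $\kappa\le\varepsilon^3/(36MH^2)$, then $V^U(\kappa)\le(1+\varepsilon)\mu+\kappa B\ell/(1-\varepsilon)^2$.*

*(c) For all $\kappa$, $V^U(\kappa)\ge(1-\kappa H)(\mu+\kappa B\ell)$.*

*Proof.* Put $\theta=\varepsilon/H$, $\phi(s)=\mathbb E_s[XN]$ and $d(s)=\mathbb E_sN$, with $\phi=d=0$ on $[0,B]$. On $\mathcal S$ we have $\phi=v+P\phi$ and $d=1+Pd$. Below, $S'\sim P(s,\cdot)$ and $v=v(s)$.

(a) We may assume $\mu>0$. Let $h=v-\theta\phi$, so that $(1-\varepsilon)v\le h\le v$. Where $h(s)>0$, the increment $\xi=h(S')-h(s)$ satisfies $\mathbb E\xi=\theta v$ and $\mathbb E\xi^2\le2Mv^2$.

Take $\lambda=\theta/(4Mv)$ and $f=\lambda h(s)\le1/2$. Then $R=1+\lambda\xi\ge1/2$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,
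$$\mathbb E\log R\ge\lambda\theta v-2M\lambda^2v^2=\frac{\theta^2}{8M}\ge\kappa .$$
So $(h,f)$ is a $\kappa$-subsolution, and Theorem 1 applies.

(b) Let $\beta=\kappa B/(1-\varepsilon)^2$, $u=v+\theta\phi+\beta d$ and $\bar h=(B-u)^+$. It suffices to show $V^U(\kappa)\le u(o)$, so assume $u(o)<B$.

Where $\bar h(s)>0$, the increment of $\bar h$ is $\xi=u(s)-\min(u(S'),B)$. It satisfies $\xi\ge-B$ and $\mathbb E\xi\ge\theta v+\beta$. Since $0\le u\le\frac32v+\beta H$ everywhere, also $\mathbb E\xi^2\le9Mv^2+2\beta^2H^2$. Take
$$\lambda=\min\Big\{\frac{1-\varepsilon}B,\ \frac{\varepsilon\theta}{18Mv}\Big\},\qquad f=\lambda\bar h(s).$$

For $y\ge\varepsilon-1$ we have $\log(1+y)\ge y/(1+y)\ge y-y^2/\varepsilon$. Also $2\lambda\beta H^2/\varepsilon\le8\kappa H^2/\varepsilon\le\varepsilon$. Hence
$$\mathbb E\log(1+\lambda\xi)\ge\lambda(\theta v+\beta)-\frac{\lambda^2}\varepsilon(9Mv^2+2\beta^2H^2)\ge\frac{\lambda\theta v}2+(1-\varepsilon)\lambda\beta .$$
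If $\lambda$ takes its first value, the last term equals $\kappa$. If it takes its second value, then $\lambda\theta v/2=\varepsilon^3/(36MH^2)\ge\kappa$. So $(\bar h,f)$ is a $\kappa$-subsolution for the reflected simulator, and Theorem 1 applies.

(c) Lemma 2 for the reflected simulator gives
$$V^U(\kappa)\ge\mu+\mathbb E[(1-e^{-\kappa N})(B-X)]\ge\mu+B\big(\kappa\ell-\tfrac12\kappa^2\mathbb EN^2\big)-\kappa H\mu .$$
By the Markov property, $\frac12\mathbb EN^2\le\mathbb E\sum_{t=0}^{N-1}(N-t)\le H\ell$. $\square$

**Lemma 6.** *For every $x\in(\mu_2,\mu_1)$,*
$$\max(T^*,T^\sharp)\le\frac1{\mathcal K_1^L(x)}+\sum_{i\ne1}\frac1{\mathcal K_i^U(x)} .$$

*Proof.* Let $\sigma$ be the optimal sampler for arm 1 at $\kappa=\mathcal K_1^L(x)$. For $y\le x$, the choice $\lambda=1/y$ gives $G_\sigma(y)\ge\mathcal K_1^L(x)$, and also $\mathcal K_1^L(y)\ge\mathcal K_1^L(x)$. For $y\ge x$, $\mathcal K_i^U(y)\ge\mathcal K_i^U(x)$. So the terms on the right form a feasible vector in (4), both for $G_\sigma$ and for $\mathcal K_1^L$. $\square$

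We now prove the theorem. Fix $z>0$ and put $\kappa=z/(B_i\ell_i)$. Then $\kappa M_\gamma H_\gamma^2\to0$, so Lemma 5(b,c) gives $V_i^U(\kappa)\to\mu_i+z$. Inverting this relation, and using Lemma 5(a), we obtain for fixed $x$:
$$\frac1{\mathcal K_i^U(x)}\sim\frac{B_i\ell_i}{x-\mu_i}\quad(x>\mu_i),\qquad\frac1{\mathcal K_i^L(x)}=O(M_\gamma H_\gamma^2)\quad(0<x<\mu_i).\tag{8}$$

In part (a), the constraints at $x=\mu_1$ give $T^*\ge\sum_{i\ne1}1/\mathcal K_i^U(\mu_1)$. For the upper bound, insert (8) in Lemma 6, let $\gamma\to0$, and then let $x\uparrow\mu_1$.

In part (b), reflection exchanges $\mathcal K^L$ and $\mathcal K^U$. The constraint for arm 2, as the level tends to $\mu_2$, gives $T^*\ge1/\mathcal K_1^U(\mu_2)$. Lemma 6 gives the upper bound $1/\mathcal K_1^U(x)+\sum_{i\ne1}1/\mathcal K_i^L(x)$ for $x\in(\mu_1,\mu_2)$. Use (8), and then let $x\uparrow\mu_2$.

In both parts, the upper bound also applies to $T^\sharp$. $\square$

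## Appendix E. Proof of $\delta$-correctness of RS

By Lemma 3, a basic plan with leader $k$ satisfies, on every instance,
$$\mathbb EE_j\le1+w\lambda_j(\mu_k-x_j)+w_j\frac{x_j-\mu_j}{B_j-x_j}=1+w\lambda_j(\mu_k-\mu_j).$$
So $\mathbb EE_j\le1$ whenever $\mu_j\ge\mu_k$. Mixing and truncation preserve this property.

Condition on the history up to step 3 of round $r$. Suppose the chosen leader $k$ is not a best arm, and fix $j$ with $\mu_j>\mu_k$. The product of the new values of $E_j$ has mean at most 1. By Markov's inequality, the round stops with probability at most $e^{-L_r}=2^{-r}\delta$. Summing over $r$ gives $\delta$. $\square$

## Appendix F. Sample complexity guarantee for RS

For a plan, let $c$ be its expected number of calls, and let $g=\min_j\mathbb E\log E_j$ on the true instance.

**Step 1: there are plans with $g>0$ and $c/g$ at most $T^\sharp$ plus an arbitrarily small amount.**

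Fix a sampler $\sigma$ and a vector $t$ feasible for $G_\sigma$. Letting $x\downarrow\mu_2$ in (4) shows that $t_1>0$. Put $n_1=t_1/c_\sigma$, and take arm 1 with $\sigma$ as the leader.

For $j\ne1$ and $\kappa\in(0,\mathcal K_j^U(\mu_1)]$, make these choices:

- the level is $x=V_j^U(\kappa)$;
- the bet $\lambda$ attains the maximum in $G_\sigma(x)$, with $\lambda=0$ when $x=\mu_1$;
- the sampler is $\kappa$-optimal for the reflected arm $j$, with expected cost $c_j(\kappa)$.

Let $u_j(\kappa)=n_1\lambda(B_j-x)c_j(\kappa)$. A basic plan with parameters $(\kappa_j)_{j\neq1}$ then satisfies
$$\frac{n_1}w\,c=t_1+\sum_{j\ne1}u_j(\kappa_j).$$
By Theorem 1 and the feasibility of $t$, it also satisfies
$$\frac{n_1}w\,\mathbb E\log E_j=t_1G_\sigma(x_j)+\kappa_ju_j(\kappa_j)\ge1+\kappa_j\big(u_j(\kappa_j)-t_j\big).$$

Fix $\varepsilon>0$. We claim that $\kappa_j$ can be randomized over at most two values so that
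$$\mathbb E\,u_j(\kappa_j)\le t_j,\qquad\mathbb E\big[\kappa_j(u_j(\kappa_j)-t_j)\big]\ge-\varepsilon t_j .$$
Let $\kappa_0=\inf\{\kappa:u_j(\kappa)\le t_j\}$. This set is non-empty, since $u_j$ vanishes at the right endpoint.

If $\kappa_0=0$, take any $\kappa\le\varepsilon$ in the set. Otherwise, take $\kappa^-<\kappa_0\le\kappa^+$ with $\kappa^+-\kappa^-\le\varepsilon$ and $u_j(\kappa^-)>t_j\ge u_j(\kappa^+)$. Mix these two values so that $\mathbb Eu_j=t_j$. The second expectation is then at least $(\kappa^--\kappa^+)t_j$, which proves the claim.

Randomize independently over $j$, using one sufficiently small $w$ throughout. For small $\varepsilon$, the resulting plan has $g>0$ and
$$c/g\le\sum_it_i\big/\big(1-\varepsilon\max_jt_j\big).$$

**Step 2: the same holds for listed plans.**

Truncate the plan of Step 1 at $n$. This does not increase $c$. An interruption has probability at most $c/n$ and gives the value $-\log n$ to the logarithm of each output, so its contribution tends to zero. Otherwise, the logarithm of the truncated output is at least $\log(1-1/n)+\log\min(E_j,n)$. Since $\log E_j$ is integrable, the limit inferior of the truncated values of $g$ is at least the original $g$.

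Now fix $n$. For each sampler $(h,f)$ in the plan, let $\nu=\sum_{t\ge0}2^{-t}P^t(o,\cdot)$, restricted to $\mathcal S$, for the corresponding arm. There are rational-valued simple functions $(h_l,f_l)$ on the countable algebra such that, for $\nu$-almost every $s$:

- $h_l(s)\to h(s)$ and $f_l(s)\to f(s)$;
- for all large $l$, $h_l(s)=0$ exactly when $h(s)=0$, and $f_l(s)=1$ exactly when $f(s)=1$.

To construct them, round $h$ and $f$ to finite rational grids while preserving the sets $\{h=0\}$ and $\{f=1\}$. Approximate the level sets from the algebra with total $\nu$-error $2^{-l}$, and apply the Borel-Cantelli lemma. Approximate the numerical parameters by admissible rationals.

Fix a pattern of at most $n$ moves and discards. Generating draws according to this pattern defines a law that does not depend on $(h,f)$. Under it, the states almost surely avoid any given $\nu$-null set. Each of $c$ and $\mathbb E\log E_j$ is a finite sum of integrals against such laws. The integrand is the product of the probabilities of the prescribed decisions, times a bounded function of the transcript.

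By the two properties above, the integrands converge almost everywhere. Bounded convergence shows that $c$ and $g$ for the approximating listed plans converge to those of the truncated plan.

**Step 3: the cost of RS.**

Fix a listed plan with values $c_0$ and $g_0>0$. When $L_r$ is large, round $r$ tests this plan.

All quantities averaged in the round lie in $[-m,m]$. By Hoeffding's inequality, an average of at least $m^7$ of them deviates from its mean by more than $m^{-2}$ with probability at most $2e^{-m/2}$. Call the pilot *accurate* if none of its averages deviates this much. There are at most $Km$ averages, so accuracy fails with probability at most $2Kme^{-m/2}$.

If the pilot is accurate and $L_r$ is large, a plan is chosen, and it has $\hat c/\hat g\le c_0/g_0+o(1)$. Since $\hat g\ge1/m$, the conditional expected cost of step 3 is at most
$$\Big(1+\frac{L_r}{\hat g(1-2/m)}\Big)(\hat c+m^{-2})\le L_r\big(c_0/g_0+o(1)\big).$$

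Step 3 uses at least $L_r/m\ge m^7$ executions for large $L_r$. Each $\log E_j$ has mean at least $\hat g-m^{-2}$. So all new averages are at least $\hat g-2m^{-2}$, and the algorithm stops, except with probability $2Ke^{-m/2}$.

Thus, given the past, round $r$ has an inaccurate pilot or fails to stop with probability at most $4Kme^{-m/2}$. This decays faster than any power of $L_r$. A round never makes more than $m^9+m(3mL_r+1)=O(L_r^2)$ calls. Hence the rounds $r\ge2$, and the event that the first pilot is inaccurate, contribute $o(1)$ to $\mathbb E\tau_\delta$ as $\delta\to0$.

The first pilot costs at most $m^9=o(L_1)$. Therefore $\limsup\mathbb E\tau_\delta/\log(1/\delta)\le c_0/g_0$. Steps 1 and 2 give the bound $T^\sharp$. With Theorem 2, this also shows $T^*\le T^\sharp$.

**Step 4: comparison with $T^*$.**

Let $t$ be feasible for $\mathcal K_1^L$. The continuous function $t_1\mathcal K_1^L(x)$ vanishes at $\mu_1$, and its limit as $x\downarrow\mu_2$ is at least 1. Choose $x\in(\mu_2,\mu_1)$ where it equals $1/2$. Then $t_i\mathcal K_i^U(x)\ge1/2$ for all $i\ne1$, and Lemma 6 gives $T^\sharp\le2\sum_it_i$. Hence $T^\sharp\le2T^*$.

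For $K=2$, (7) gives $T^\sharp=T^*$. If the runs of arm 1 have a single step, the sampler with $f=1$ makes one call and returns $X$. Lemma 1 then gives $G_\sigma\ge\mathcal K_1^L$, so again $T^\sharp=T^*$. The last claim of Theorem 4 follows from Appendix D and $T^*\le T^\sharp$. $\square$

## Appendix G. Proof of Proposition 1

By Lemma 3, $\mathbb EE\le1+\eta$ for each test. If the claim is false, then $\eta\le0$, and the product of the outputs is a non-negative supermartingale. Ville's inequality gives the first statement.

For the second statement, Lemma 4 shows that $\mathbb E\log E$ is at least $\kappa$ times the expected number of calls in one test. So the number $J$ of tests has finite mean. Also $J\le\tau$, since each test makes a call. Write $E_{(l)}$ for the $l$-th output. Wald's identity and Jensen's inequality give
$$\kappa\,\mathbb E\tau\le\mathbb E\sum_{l\le J}\log E_{(l)}\le\log\frac1\delta+\log\mathbb EE_{(J)} .$$

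Let $\psi(z)=z-1-\log z\ge0$. We have $z\le2+2\psi(z)$ and $\mathbb E\psi(E)\le\eta$. By Wald's identity again,
$$\mathbb EE_{(J)}\le2+2\,\mathbb E\sum_{l\le J}\psi(E_{(l)})\le2+2\eta\,\mathbb E\tau .$$

Hence $y=\kappa\,\mathbb E\tau$ satisfies $y\le A+\log(1+y)$. Since $\log(1+y)\le(1+y)/2$, we get $y\le2A+1$. Substituting back gives $y\le A+\log(2A+2)$. $\square$
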